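# Existence of the Value and of Optimal Strategies for Semi-Markov Games without Minorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Average cost zero-sum semi-Markov games on Borel spaces are usually solved under a drift inequality and a minorization of the transition law that is uniform in the actions. We replace minorization by qualitative conditions. Our games have continuous data, compact action sets, and a weakly continuous transition law. Mean holding times are bounded and may vanish, provided that cost plus time is bounded away from zero and the minimizer can secure a finite average cost from some state. We assume either strictly unbounded costs or a drift inequality for a function with compact level sets; both hold on a compact state space. We prove that the uniform value exists on a nonempty set of states, on which the minimizer has a stationary optimal strategy. Under the drift inequality, the value exists at every state unless the two players can confine the play to disjoint sets. If in addition all deterministic stationary strategy pairs are irreducible with respect to a common measure whose support has an interior point, then the Shapley equation has a continuous solution and both players have stationary optimal strategies.

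## 1 Introduction

In a zero-sum semi-Markov game, two players jointly control the state of a system and the time between decision epochs. The first player minimizes the long-run cost per unit of time and the second maximizes it. An inventory manager who plans against the worst admissible demand faces such a game. In this example the next state may be a deterministic function of the current state and actions, and several decisions may be taken at one instant. It is therefore natural to assume only weak continuity of the transition law and to allow zero holding times.

Finite stochastic games always have a uniform value, Mertens and Neyman (1981), but continuous games on compact spaces need not, Vigeral (2013), Ziliotto (2016). The theory on Borel spaces has consequently been built on quantitative recurrence. Jaśkiewicz (2002) and Vega-Amaya (2003) treat laws that are setwise continuous in the actions, while Jaśkiewicz and Nowak (2006), Küenle (2007), and Jaśkiewicz (2009) treat weakly continuous laws. These works combine a drift inequality with a minorization or ergodicity condition that is uniform over the strategies. On a finite state space a qualitative condition suffices, such as a single recurrent class under every stationary pair, Federgruen (1978). We ask whether the same is true on a Borel space when the law has no smoothing property.

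For one player, Klabjan and Adelman (2006) proceed without minorization in two steps. They first use infinite linear programming to solve the problem from the most favorable initial states, in the tradition of minimum pairs (see Hernández-Lerma (1993) and Yu (2020)). For deterministic laws they then reach these states from all others by a communication assumption. They also observe that only the sum of cost and holding time has to be bounded away from zero. Their first step rests on a primal program over invariant measures, which has no direct counterpart when two players control the law.

In this paper we carry out both steps for games by working with the dual program alone. Our standing assumptions, A1–A3 below, are continuous data, compact action sets, a weakly continuous law, bounded mean holding times, a positive lower bound on cost plus time, and a finite upper value at some state. Under them we prove the following.

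- If the costs are strictly unbounded, or a drift inequality holds for a function with compact level sets, then the uniform value exists on a nonempty set of states, and the minimizer has a stationary optimal strategy there (Theorem 2). No communication between states is assumed.
- Under the drift inequality, the value exists and is constant on the whole space unless the players can confine the play to disjoint Borel sets (Theorem 3). In particular, this covers unichain games.
- Under the drift inequality and irreducibility with respect to a common measure whose support has an interior point, the Shapley equation has a continuous solution and both players have stationary optimal strategies (Theorem 5 and Corollary 2).

To our knowledge these results are new even for discrete-time games on compact spaces. They do not contain all of the earlier ones. The minorization approach does not need compact level sets, and Klabjan and Adelman (2006) allow semi-continuous data.

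Several earlier ideas are used. For finite games, states at which a player has a stationary optimal strategy were found by Tijs and Vrieze (1986) and Thuijsman and Vrieze (1991). For compact state spaces, Gaubert and Vigeral (2012) obtain a state at which the normalized finite horizon values converge; this does not provide one strategy that is good for all long horizons. Disjoint dominions were identified as the obstruction to a constant value by Akian et al. (2015, 2020) for finite state spaces, and by Hochart (2021) for differential games under an equicontinuity hypothesis. The iteration in Lemma 3 is the one used for energy games, Brim et al. (2011), and its compactness argument extends a lemma of Peres (1988) on uncontrolled systems. The comparison of semi-continuous sub- and supersolutions in Theorem 4 is modeled on a theorem of Gottschalk and Hedlund (1955) and on the maximum principle for viscosity solutions. For a single Markov chain, Corollary 2(b) follows from the theory of petite sets, Meyn and Tweedie (1993).

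Section 2 describes the game. Section 3 introduces the dual program and proves the main results. Section 4 treats deterministic transition laws.

## 2 Semi-Markov Game Model

The state space $X$ is a Borel space, and $A$ and $B$ are compact metric spaces. In state $x$, player 1 selects $a$ from a nonempty compact set $A(x)\subseteq A$. Simultaneously, player 2 selects $b$ from a nonempty compact set $B(x)\subseteq B$. Let
$$K=\{(x,a,b): x\in X,\ a\in A(x),\ b\in B(x)\}.$$
The holding time and the next state are then drawn from a stochastic kernel on $[0,\infty)\times X$ given $K$. Its marginal $Q(\cdot|x,a,b)$ on $X$ is the *transition law*. We write $\tau(x,a,b)$ for the mean holding time and $c(x,a,b)$ for the expected amount that player 1 pays until the next epoch. The game has *perfect information* if, for every $x$, one of the sets $A(x)$, $B(x)$ is a singleton.

**Definition 1.** A *strategy* of a player assigns to every history of states, actions, and holding times a probability measure on that player's admissible actions, in a Borel way. It is *stationary* if this measure depends only on the current state. A stationary strategy is *deterministic* if the measure is always a point mass.

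General strategies of players 1 and 2 are denoted by $\pi$ and $\sigma$, and stationary ones by $\varphi$ and $\psi$. For a function $G$ on $K$, we write $G(x,\alpha,\beta)$ for its integral with respect to mixed actions $\alpha$ and $\beta$. We abbreviate $G(x,\varphi(x),b)$ to $G(x,\varphi,b)$, and similarly for $\psi$. For a function $u$ on $X$, let $Qu(x,a,b)=\int_X u(y)\,Q(\mathrm dy|x,a,b)$.

For an initial state $x$ and strategies $\pi,\sigma$, let
$$C_n=E_x^{\pi\sigma}\sum_{j=0}^{n-1}c(x_j,a_j,b_j),\qquad \Theta_n=E_x^{\pi\sigma}\sum_{j=0}^{n-1}\tau(x_j,a_j,b_j).$$
Our assumptions will give $\Theta_n<\infty$ and $C_n+\Theta_n\ge n$, so the ratio $C_n/\Theta_n$ is well defined in $[0,\infty]$.

**Definition 2.** A strategy $\pi$ *guarantees* $\rho$ at $x$ if $\limsup_n\sup_\sigma C_n/\Theta_n\le\rho$. A strategy $\sigma$ *guarantees* $\rho$ at $x$ if $\liminf_n\inf_\pi C_n/\Theta_n\ge\rho$. Let $\overline J(x)$ be the infimum of the numbers that player 1 can guarantee, and let $\underline J(x)$ be the supremum of those that player 2 can guarantee. If they are equal, the common number $J(x)$ is the *(uniform) value* at $x$. A strategy is *optimal* at $x$ if it guarantees $J(x)$, and *$\epsilon$-optimal* if it guarantees $J(x)$ up to $\epsilon$.

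Always $\underline J\le\overline J$. If the uniform value exists, it is also the value of the game with the customary payoff $\limsup_n C_n/\Theta_n$, and optimal strategies remain optimal for that payoff.

**Definition 3.** Let $D\subseteq X$ be a nonempty Borel set. It is a *dominion of player 1* if there is a stationary $\varphi$ with $Q(D|x,\varphi,b)=1$ for all $x\in D$ and $b\in B(x)$. Dominions of player 2 are defined symmetrically. A stationary pair $(\varphi,\psi)$ *preserves* $D$ if $Q(D|x,\varphi,\psi)=1$ for all $x\in D$. The set $D$ is *absorbing* if some stationary pair preserves it.

Every dominion is absorbing.

**Definition 4.** The law $Q$ is *weakly continuous* if $Qu$ is continuous on $K$ for every bounded continuous $u$. It is *strongly continuous* if this holds for every bounded Borel $u$.

## 3 Duality and Semi-Markov Games with the Average Cost Criterion

### 3.1 The Dual Program

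Let $w=c+\tau$. We make three standing assumptions.

**Assumption A1.** *The maps $x\mapsto A(x)$ and $x\mapsto B(x)$ are continuous in the Hausdorff metric. The functions $c$ and $\tau$ are continuous and nonnegative, $w\ge1$, and $\tau\le\bar\tau$ for a constant $\bar\tau>0$.*

**Assumption A2.** *$Q$ is weakly continuous.*

**Assumption A3.** *$\overline J(x)<\infty$ for some $x\in X$.*

We also need one of the next two assumptions. The first says that the costs are strictly unbounded, and the second is the drift inequality.

**Assumption A4.** *For every $k\in\mathbb R$, the set $\{x:\min_{a,b}w(x,a,b)\le k\}$ is compact.*

**Assumption A5.** *There are a continuous function $V:X\to[1,\infty)$ with compact level sets $\{V\le k\}$, and constants $\lambda\in(0,1)$ and $d>0$, such that $QV$ is continuous and*
$$w(x,a,b)\le V(x),\qquad QV(x,a,b)\le\lambda V(x)+d\qquad\text{for every }(x,a,b)\in K.$$

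If $X$ is compact, then A1 implies both A4 and A5, the latter with a constant $V$. If $\tau$ is bounded away from zero, then A5 implies A3.

When we work under A4, let $\mathbb B$ be the space of bounded continuous functions on $X$. When we work under A5, let $\mathbb B$ be the Banach space of continuous functions with $\|u\|=\sup|u|/V<\infty$. In the second case,
$$E_x^{\pi\sigma}V(x_n)\le\lambda^nV(x)+\frac d{1-\lambda}.\tag{1}$$
Thus in both cases $E_x^{\pi\sigma}|u(x_n)|$ is bounded in $(n,\pi,\sigma)$ for each $x\in X$ and $u\in\mathbb B$. Moreover, $Qu$ is continuous for $u\in\mathbb B$. Under A5 this holds because $QV$ is continuous and both functions $Q(\|u\|V\pm u)$ are lower semi-continuous.

For a continuous function $G$ on $K$, the minimax theorem allows us to define
$$\operatorname{val}G(x)=\min_\alpha\max_\beta G(x,\alpha,\beta)=\max_\beta\min_\alpha G(x,\alpha,\beta).$$
This is continuous in $x$ by Berge's maximum theorem. Let
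$$T_\rho u=\operatorname{val}(c-\rho\tau+Qu).$$
The *Shapley equation* is $u=T_\rho u$. The dual program is
$$\rho^*=\sup\rho\tag{2a}$$
$$u(x)\le T_\rho u(x)\qquad\text{for every }x\in X\tag{2b}$$
$$\rho\ge0,\ u\in\mathbb B.\tag{2c}$$
The pair $\rho=0$, $u=0$ is feasible. If player 2 has a single action in each state, then (2b) is the linear dual constraint of Klabjan and Adelman (2006).

### 3.2 Results

We use two known selection theorems. Part (a) is due to Brown and Purves (1973), and part (b) to Blackwell and Ryll-Nardzewski (1963).

**Theorem 1.** Let $Y$ be a compact metric space and let $\Gamma\subseteq X\times Y$ be a Borel set with sections $\Gamma_x$.

(a) Suppose that every $\Gamma_x$ is nonempty and compact. Let $G:\Gamma\to(-\infty,\infty]$ be Borel and lower semi-continuous in $y$. Then $\min_{y\in\Gamma_x}G(x,y)$ is attained by a Borel function of $x$.

(b) If a stochastic kernel $\kappa$ satisfies $\kappa(\Gamma_x|x)>0$ for every $x$, then $\Gamma$ contains the graph of a Borel function.

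By part (a), for every $u\in\mathbb B$ both players have stationary strategies that are optimal in the one-stage games defining $T_\rho u$. We call them *selectors* for $T_\rho u$. With perfect information the one-stage optimum is attained by a pure action, so part (a) can be applied to pure actions. In that case all the stationary strategies in Theorems 2–5 and 7 can be taken deterministic.

#### 3.2.1 No Duality Gap and the Value on a Subset of States

**Theorem 2.** Assume A1–A3 and either A4 or A5. Then
$$\rho^*=\min_{x\in X}\underline J(x)=\min_{x\in X}\overline J(x)<\infty.$$
There are a dominion $L$ of player 1 and a stationary strategy $\varphi^*$ such that, at every $x\in L$, the value exists and equals $\rho^*$, and $\varphi^*$ is optimal. For every $\epsilon>0$, player 2 has a stationary strategy that guarantees $\rho^*-\epsilon$ at every state of $X$.

We need three lemmas. The first one handles vanishing holding times.

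**Lemma 1.** Assume A1 and let $\rho\ge0$. If $\limsup_n\sup_\sigma(C_n-\rho\Theta_n)/n\le0$, then $\pi$ guarantees $\rho$. If $\liminf_n\inf_\pi(C_n-\rho\Theta_n)/n\ge0$, then $\sigma$ guarantees $\rho$.

*Proof.* Let $0<\delta<1$ and recall that $C_n+\Theta_n\ge n$. If $C_n-\rho\Theta_n\le\delta n$, then $(1+\rho)\Theta_n\ge(1-\delta)n$, and hence
$$C_n/\Theta_n\le\rho+\delta(1+\rho)/(1-\delta).$$
If $C_n-\rho\Theta_n\ge-\delta n$ and $C_n/\Theta_n<\rho$, then $(1+\rho)\Theta_n\ge n$, and hence $C_n/\Theta_n\ge\rho-\delta(1+\rho)$. Letting $\delta\to0$ proves both claims. □

**Lemma 2.** Assume A1 and either A4 or A5. Let $\rho\ge0$, $\epsilon\ge0$, and $r=c-\rho\tau$.

(a) Let $h:X\to(-\infty,\infty]$ be Borel, finite somewhere, and bounded below by a member of $\mathbb B$. Suppose that
$$(r+Qh)(x,\varphi,b)\le h(x)-\epsilon\qquad\text{for all }x\in X,\ b\in B(x).$$
Then $\{h<\infty\}$ is a dominion of player 1. For each $x$ in this set there is $k<\infty$ such that, under $\varphi$, we have $C_n-\rho\Theta_n\le k-n\epsilon$ for all $n$ and $\sigma$. In particular, $\varphi$ guarantees $\rho$ at $x$.

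(b) Let $g:X\to[-\infty,\infty)$ be Borel, finite somewhere, and bounded above by a member of $\mathbb B$. Suppose that
$$(r+Qg)(x,a,\psi)\ge g(x)\qquad\text{for all }x\in X,\ a\in A(x).$$
Then $\{g>-\infty\}$ is a dominion of player 2. For each $x$ in this set there is $k<\infty$ such that, under $\psi$, we have $C_n-\rho\Theta_n\ge-k$ for all $n$ and $\pi$. In particular, $\psi$ guarantees $\rho$ at $x$.

*Proof.* If $h(x)<\infty$, then $Qh(x,\varphi,b)<\infty$, so the next state lies in $\{h<\infty\}$ almost surely. For every $\sigma$,
$$E\,r(x_j,a_j,b_j)+E\,h(x_{j+1})\le E\,h(x_j)-\epsilon.$$
All terms are finite by induction on $j$. Summing gives $C_n-\rho\Theta_n\le h(x)-E\,h(x_n)-n\epsilon$, and $E\,h(x_n)$ is bounded below uniformly in $n$ and $\sigma$. Lemma 1 completes the proof of (a). In (b), the inequality is trivial if $C_n=\infty$, and otherwise the argument is symmetric. □

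The next lemma is a theorem of the alternative. It takes the place of the primal program.

**Lemma 3.** Assume A1, A2, and either A4 or A5. Let $r$ be continuous on $K$, and write $Tu=\operatorname{val}(r+Qu)$. Let $\ell\in\mathbb B$ be such that the set $Z=\{T\ell\le\ell+1\}$ is compact. Then at least one of the following holds.

(i) There are $u\in\mathbb B$ and $\epsilon>0$ with $Tu\ge u+\epsilon$ on $X$.

(ii) There are a stationary $\varphi$ and a lower semi-continuous function $h\ge\ell$, finite somewhere, such that
$$(r+Qh)(x,\varphi,b)\le h(x)\qquad\text{for all }x\in X,\ b\in B(x),\tag{3}$$
$$h(x)\le\max\Big\{\ell(x),\ \sup_{b\in B(x)}(r+Qh)(x,a,b)\Big\}\qquad\text{for all }x\in X,\ a\in A(x).\tag{4}$$

*Proof.* Define
$$h_0=\ell,\qquad h_{n+1}=\min\big\{\ell+n+1,\ \max\{\ell,\,Th_n\}\big\}.\tag{5}$$
Each $h_n$ belongs to $\mathbb B$. The sequence is nondecreasing, since $h_1\ge h_0$ and $T$ is monotone. For $n\ge1$, the sets $Z_n=\{h_n=\ell\}$ are closed, decrease with $n$, and lie in $Z$.

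Suppose first that $Z_N=\emptyset$ for some $N$. The continuous function $h_N-\ell$ is positive on the compact set $Z$. Outside $Z$ it is at least $h_1-\ell=1$. Hence $h_N\ge\ell+\delta$ for some $\delta>0$.

Let $\epsilon=\delta/(2N)$, and define $h_n'$ by (5) with $T-\epsilon$ in place of $T$. This sequence is also nondecreasing. Since $T$ commutes with the addition of constants, induction gives $h_n'\ge h_n-n\epsilon$. Thus $h'_N>\ell$ everywhere, and the recursion yields
$$h'_{N-1}\le h'_N\le Th'_{N-1}-\epsilon.$$
So (i) holds with $u=h'_{N-1}$.

Suppose now that no $Z_n$ is empty. By compactness these sets have a common point. The lower semi-continuous function $h=\sup_nh_n$ equals $\ell$ there, so it is finite somewhere. Inequality (4) follows from (5) and $h_n\le h$.

To prove (3), define on the closed set of pairs $(x,\alpha)$ with $\alpha(A(x))=1$ the functions
$$G_n(x,\alpha)=\max_{b\in B(x)}(r+Qh_n)(x,\alpha,b),\qquad G(x,\alpha)=\sup_{b\in B(x)}(r+Qh)(x,\alpha,b).$$
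The $G_n$ are continuous and increase to $G$ by monotone convergence. Hence $G$ is lower semi-continuous.

Fix $x$ with $h(x)<\infty$. For all large $n$ we have $h(x)<\ell(x)+n+1$, and then (5) gives $Th_n(x)\le h(x)$. The compact sets $\{\alpha:G_n(x,\alpha)\le h(x)\}$ are therefore nonempty, and they decrease with $n$. Any $\alpha$ in their intersection satisfies $G(x,\alpha)\le h(x)$. Thus $\min_\alpha G(x,\alpha)\le h(x)$ for every $x\in X$, and Theorem 1(a) provides $\varphi$. □

We apply the lemma with $r=c-\rho\tau$ and $\rho\ge0$. Under A4 we take $\ell=0$. Then $Z$ is compact, because it is closed and $r\ge w-(1+\rho)\bar\tau$. Under A5 we take
$$\ell=-MV,\qquad M=\frac{2+\rho}{1-\lambda}.$$
Since $|r|\le(1+\rho)V$, we obtain
$$\pm r+Q\ell-\ell\ \ge\ -(1+\rho)V+M(1-\lambda)V-Md\ =\ V-Md,\tag{6}$$
so $Z$ is again compact.

*Proof of Theorem 2.* Let $(\rho,u)$ be feasible to (2). By Lemma 2(b), a selector of player 2 for $T_\rho u$ guarantees $\rho$ at every state. This gives
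$$\rho^*\le\underline J(x)\le\overline J(x)\qquad\text{for every }x\in X.\tag{7}$$
By A3, $\rho^*$ is finite, and the last claim of the theorem follows.

Apply Lemma 3 with $r=c-\rho^*\tau$. If (i) held, then $(\rho^*+\epsilon/\bar\tau,u)$ would be feasible to (2), contrary to the definition of $\rho^*$. Hence (ii) holds. Denote its strategy by $\varphi^*$ and let $L=\{h<\infty\}$. By Lemma 2(a), $L$ is a dominion of player 1 on which $\varphi^*$ guarantees $\rho^*$. Together with (7), this proves the theorem. □

From now on $h$, $L$, and $\varphi^*$ denote the objects constructed in this proof.

#### 3.2.2 The Value at Every State

**Assumption A6.** *Every dominion of player 1 meets every dominion of player 2.*

**Theorem 3.** Assume A1–A3 and A5. Exactly one of the following holds.

(a) The value exists and equals $\rho^*$ at every state. For every $\epsilon>0$, each player has a stationary strategy that is $\epsilon$-optimal at all states.

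(b) Player 2 has a dominion disjoint from $L$, on which a stationary strategy guarantees some $\rho>\rho^*$.

In particular, (a) holds under A6.

*Proof.* Let $\rho\ge0$. By (6), Lemma 3 also applies to the cost $\rho\tau-c$ with player 2 as the minimizer. The operator of that game is $u\mapsto-T_\rho(-u)$. After a change of sign, at least one of the following holds.

(i′) There are $v\in\mathbb B$ and $\epsilon>0$ with $T_\rho v\le v-\epsilon$.

(ii′) There are a stationary $\psi$ and an upper semi-continuous function $g\le MV$, finite somewhere, such that
$$(c-\rho\tau+Qg)(x,a,\psi)\ge g(x)\qquad\text{for all }x\in X,\ a\in A(x).\tag{8}$$

Suppose that (ii′) holds for some $\rho>\rho^*$. By Lemma 2(b), $\{g>-\infty\}$ is a dominion of player 2 on which $\psi$ guarantees $\rho$. It cannot meet $L$, so (b) holds.

Otherwise (i′) holds for every $\rho>\rho^*$. By Lemma 2(a), a selector of player 1 for $T_\rho v$ then guarantees $\rho$ at every state. Together with Theorem 2, this gives (a). The two statements clearly exclude each other. □

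For strongly continuous laws, A6 is exactly the condition needed.

**Corollary 1.** Assume A1 and A5, and let $Q$ be strongly continuous. Then A6 holds if and only if, for every continuous $c':K\to[0,1]$, the game with law $Q$, cost $c'$, and unit holding times has a value at every state and this value is constant.

*Proof.* These games satisfy A1–A3, and they satisfy A5 with $2V$ in place of $V$. So A6 is sufficient by Theorem 3. Conversely, let $D_1$ and $D_2$ be disjoint dominions of players 1 and 2. The cost $c'(x,a,b)=Q(D_2|x,a,b)$ is continuous. With this cost, player 1 guarantees $0$ on $D_1$ and player 2 guarantees $1$ on $D_2$. □

#### 3.2.3 The Shapley Equation

We first solve the equation on a closed set of states.

**Theorem 4.** Assume A1–A3, A5, and A6. There are a function $u\in\mathbb B$, a stationary strategy $\psi^*$, and a nonempty closed set $F$ preserved by $(\varphi^*,\psi^*)$, such that
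$$u(x)=T_{\rho^*}u(x)\qquad\text{for every }x\in F.$$
Both $\varphi^*$ and $\psi^*$ are optimal at every state of $F$.

The proof uses a minimum principle.

**Lemma 4.** Assume A5, and let $P$ be the transition kernel of a stationary pair. Let $f:X\to(-\infty,\infty]$ be lower semi-continuous, finite somewhere, and bounded below by a multiple of $-V$. If $f\ge Pf$, then $f$ attains its minimum, and the set of minimizers is closed and preserved by the pair.

*Proof.* Let $\lambda'=(1+\lambda)/2$. Choose $R\ge2d/(1-\lambda)$ so large that the compact set $H=\{V\le R\}$ contains a point where $f$ is finite. Outside $H$ we have $PV\le\lambda'V$. Let
$$m=\min_Hf,\qquad k=\sup_X\frac{(m-f)^+}{V}<\infty.$$
On $H$ we have $(m-f)^+=0$. Outside $H$,
$$m-f\le P(m-f)\le kPV\le k\lambda'V.$$
Hence $k\le k\lambda'$, so $k=0$ and $m$ is the minimum of $f$ on $X$. The set $\{f=m\}$ is closed by lower semi-continuity. If $f(x)=m$, then $Pf(x)\le m$, which forces $P(\{f=m\}|x)=1$. □

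*Proof of Theorem 4.* We first exclude (i′) at $\rho=\rho^*$. If it held, Lemma 2(a) would give player 1 a strategy with
$$C_n-\rho^*\Theta_n\le k-n\epsilon$$
against every $\sigma$. Choose $(\rho,u)$ feasible to (2) with $(\rho^*-\rho)\bar\tau\le\epsilon/2$. By Lemma 2(b), player 2 has a strategy with $C_n-\rho^*\Theta_n\ge-k'-n\epsilon/2$ against every $\pi$. Playing these two strategies against each other gives a contradiction for large $n$.

Thus (ii′) holds at $\rho^*$, with a function $g$ and a strategy $\psi^*$. Write $r=c-\rho^*\tau$, and let $P$ be the kernel of $(\varphi^*,\psi^*)$. The function $f=h-g$ is lower semi-continuous and satisfies $f\ge-2MV$. It is finite exactly on the intersection of the dominions $\{h<\infty\}$ and $\{g>-\infty\}$, which is nonempty by A6. At each point of this intersection, (3) and (8) give
$$h(x)\ge r(x,\varphi^*,\psi^*)+Ph(x),\qquad g(x)\le r(x,\varphi^*,\psi^*)+Pg(x),$$
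with all terms finite. Hence $f\ge Pf$ on $X$.

By Lemma 4, $f$ attains its minimum $m$ on a closed set $F$ preserved by $(\varphi^*,\psi^*)$. Replace $g$ by $g+m$, which does not affect (8). Now
$$g\le h\ \text{ on }X,\qquad g=h\ \text{ on }F.$$

The real-valued functions $\max\{g,-MV\}$ and $\min\{h,MV+|m|\}$ are upper and lower semi-continuous, respectively, and the first does not exceed the second. On a metric space a continuous function can be inserted between any two such functions, Tong (1952). Consequently the set
$$I=\{v\in\mathbb B: g\le v\le h\}$$
is nonempty. For every $v\in I$, inequalities (8) and (3) give
$$g(x)\le\min_a(r+Qv)(x,a,\psi^*)\le T_{\rho^*}v(x)\le\max_b(r+Qv)(x,\varphi^*,b)\le h(x).\tag{9}$$
On $F$ both ends of (9) equal $v(x)$. So any $u\in I$ solves the Shapley equation on $F$. Optimality of $\varphi^*$ and $\psi^*$ on $F$ follows from Lemma 2. □

To solve the equation everywhere we add a topological condition.

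**Assumption A7.** *If $D$ and $D'$ are closed absorbing sets, then $D'$ meets the interior of $D$.*

**Theorem 5.** Assume A1–A3 and A5–A7. The equation $v=T_{\rho^*}v$ has a solution $v\in\mathbb B$ on all of $X$. It is unique in $\mathbb B$ up to an additive constant. The selectors of the two players for $T_{\rho^*}v$ are stationary strategies that are optimal at every state.

*Proof.* We keep $F$, $I$, and $u\in I$ from the preceding proof. Choose a continuous function $\eta:X\to[0,1]$ that is positive exactly on the interior of $F$. Define
$$Sv=\eta u+(1-\eta)T_{\rho^*}v.$$
By (9), $S$ maps $I$ into itself, and $I$ is a nonempty closed subset of $\mathbb B$. We show that a power of $S$ is a contraction.

For nonnegative $e\in\mathbb B$ let
$$Ne(x)=(1-\eta(x))\max_{a,b}Qe(x,a,b).$$
The operator $N$ is monotone, subadditive, and positively homogeneous. Since $|Sv-Sv'|\le N|v-v'|$, we have
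$$\|S^nv-S^nv'\|\le\|N^nV\|\,\|v-v'\|.\tag{10}$$

The continuous functions $e_n=N^n1$ decrease to an upper semi-continuous function $e$ with values in $[0,1]$. For fixed $x$, the continuous functions $Qe_n(x,\cdot,\cdot)$ decrease on a compact set, so their maxima converge to the maximum of their limit. Therefore
$$e(x)=(1-\eta(x))\max_{a,b}Qe(x,a,b).\tag{11}$$
By Theorem 1(a), a deterministic stationary pair attains this maximum. Its kernel $P$ satisfies $e\le Pe$. By Lemma 4 applied to $-e$, the function $e$ attains its maximum on a closed absorbing set. By A7 this set contains a point $x$ with $\eta(x)>0$. At that point (11) gives $\max e\le(1-\eta(x))\max e$, so $e=0$.

By Dini's theorem, $e_n\to0$ uniformly on each set $\{V\le R\}$. Outside this set $e_n/V\le1/R$. Hence $\|e_n\|\to0$. Applying $N^n$ to the inequality $NV\le\lambda V+d$ yields
$$\|N^{n+1}V\|\le\lambda\|N^nV\|+d\,\|e_n\|.$$
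It follows that $\|N^nV\|\to0$. By (10), $S$ has a fixed point $v\in I$. Outside $F$ we have $\eta=0$, so $v=T_{\rho^*}v$ there. On $F$ the same equality follows from (9). Optimality of the selectors follows from Lemma 2.

Let $v'\in\mathbb B$ be another solution. Combine a selector of player 1 for $T_{\rho^*}v$ with a selector of player 2 for $T_{\rho^*}v'$. The resulting kernel $P$ satisfies $v-v'\ge P(v-v')$. By Lemma 4, the minimizers of $v-v'$ form a closed absorbing set. Exchanging $v$ and $v'$ shows the same for the maximizers. These two sets meet by A7, so $v-v'$ is constant. □

Assumptions A6 and A7 can be verified one Markov chain at a time. Given a nonzero measure $\nu$, a chain is *$\nu$-irreducible* if every set of positive measure is visited with positive probability from every state.

**Corollary 2.** Assume A1–A3 and A5.

(a) If no deterministic stationary pair preserves two disjoint sets, then Theorem 3(a) and the conclusions of Theorem 4 hold.

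(b) Suppose that the chain of every deterministic stationary pair is $\nu$-irreducible, where the support of $\nu$ has an interior point. Then the conclusions of Theorem 5 hold. The measure may depend on the pair if its support is always $X$.

*Proof.* Suppose that $(\varphi,\psi)$ preserves $D$. The sections of the Borel set
$$\{(x,a,b)\in K: x\notin D\ \text{ or }\ Q(D|x,a,b)=1\}$$
have probability one under $\varphi(x)\otimes\psi(x)$. By Theorem 1(b), a deterministic stationary pair preserves $D$. If two absorbing sets are disjoint, their deterministic pairs can be combined into one that preserves both. Since dominions are absorbing, the hypothesis of (a) implies A6.

The complement of a set preserved by a $\nu$-irreducible chain has $\nu$-measure zero. Thus the hypothesis of (b) implies that of (a). It also implies that every closed absorbing set contains the support of $\nu$, which gives A7. □

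Neither A6 nor A7 can be omitted from Theorem 5. In the next two examples each player has one action, $X$ is compact, and $\tau=1$.

**Example 1.** Let $X=[0,1]$, $Q(\cdot|x)=x\delta_0+(1-x)\delta_x$, and $c(x)=\sqrt x$. Every absorbing set contains $0$, so A6 holds. The Shapley equation forces $\rho=0$ and $u(x)=u(0)+x^{-1/2}$ for $x>0$. It has no bounded solution, although Theorems 3 and 4 apply.

**Example 2.** Let the state move by a minimal homeomorphism of the torus that has two distinct ergodic measures, Furstenberg (1961). The only closed absorbing set is $X$, so A7 holds. Choose a continuous $c\ge0$ whose integrals with respect to these measures are $\gamma_1<\gamma_2$. The states where the average costs have lower limit at most $\gamma_1$ form a $G_\delta$ set. This set contains an orbit by the ergodic theorem, so it is dense. The same holds for the states where the upper limit is at least $\gamma_2$. By Baire's theorem the two sets meet, and at their common points there is no uniform value.

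#### 3.2.4 Optimal Strategies under Reachability

Even when the Shapley equation has no solution in $\mathbb B$, a player who can reach his dominions has a stationary strategy that is optimal everywhere. No bound on the time needed to reach them is required.

**Assumption A8.** *The map $b\mapsto Q(D|x,a,b)$ is continuous for all $x$, $a$, and Borel $D$. For every dominion $D$ of player 1 there is a stationary strategy $\varphi_D$ under which $D$ is reached almost surely, from every state and against every stationary $\psi$.*

The first part holds if $B$ is finite. The second part holds if the chain of every stationary pair is Harris recurrent.

**Theorem 6.** Assume A1–A3, A5, and A8. The value equals $\rho^*$ at every state, and player 1 has a stationary strategy that is optimal at every state. If A8 also holds with the players exchanged, then so does player 2.

*Proof.* Let $\hat\varphi$ equal $\varphi^*$ on $L$ and $\varphi_L$ elsewhere. Let $L_n=\{h\le n\}$. Define $p_0=0$ and
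$$p_{n+1}(x)=\begin{cases}1&x\in L_n\\ \min_b Qp_n(x,\hat\varphi,b)&x\notin L_n.\end{cases}$$
These functions are Borel by Theorem 1(a), and they increase to a limit $p\le1$. We have $p=1$ on $L$. Outside $L$, A8 and Dini's theorem give $p(x)=\min_bQp(x,\hat\varphi,b)$.

Let $\psi$ be a stationary strategy attaining this minimum. Iterating the equation for $p$ shows that $p(x)$ is at least the probability of reaching $L$ from $x$ under $(\hat\varphi,\psi)$. By A8, $p=1$ on $X$.

Fix $x$ and an integer $m\ge1$, and let $\theta$ be the first time the state is in $L_m$. Induction on $n\le m$ shows that, under $\hat\varphi$ and any $\sigma$, the event $\{\theta<n\}$ has probability at least $p_n(x)$.

Write $r_j=(c-\rho^*\tau)(x_j,a_j,b_j)$, so that $|r_j|\le(1+\rho^*)V(x_j)$. For $n\ge m$,
$$E\sum_{j<n}r_j\le(1+\rho^*)\,E\sum_{j<m}V(x_j)+E\Big[\mathbf 1_{\{\theta<m\}}\sum_{j=\theta}^{n-1}r_j\Big]+(1+\rho^*)\,E\Big[\mathbf 1_{\{\theta\ge m\}}\sum_{j=m}^{n-1}V(x_j)\Big].$$
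After time $\theta$ the play remains in $L$, so by (3) the middle term is at most $m+M\,E\,V(x_n)$. By (1), the first two terms are bounded uniformly in $n$ and $\sigma$. To bound the last term, apply (1) conditionally on the history at time $m$. We obtain
$$\limsup_n\ \sup_\sigma\ \frac{C_n-\rho^*\Theta_n}{n}\le\frac{(1+\rho^*)\,d}{1-\lambda}\,\big(1-p_m(x)\big).$$
Let $m\to\infty$. By Lemma 1, $\hat\varphi$ guarantees $\rho^*$ at $x$. By (7), the value at $x$ is $\rho^*$.

Finally, A8 implies A6. Indeed, a dominion $D$ of player 1 is reached under $\varphi_D$ even when player 2 keeps the play in a dominion of his own. Hence the objects $g$ and $\psi^*$ of Theorem 4 are available. Using them in place of $h$ and $\varphi^*$ proves the claim for player 2. □

## 4 Dirac's Transition Laws

Suppose now that $Q(\cdot|x,a,b)$ is the point mass at a state $s(x,a,b)$. Then A2 means that $s$ is continuous. For $y\in X$ define $R_0(y)=\{y\}$ and
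$$R_{k+1}(y)=R_k(y)\cup\{x:\text{there is }a\in A(x)\text{ with }s(x,a,b)\in R_k(y)\text{ for all }b\in B(x)\}.$$
Thus $R_k(y)$ is the set of states from which player 1 can force a visit to $y$ within $k$ steps.

**Assumption A9.** *For every $y\in X$, the sets $R_k(y)$, $k\ge0$, cover $X$.*

With one player, this says that all states communicate. Klabjan and Adelman (2006) require in addition that the connecting paths have uniformly bounded cost and duration. For continuous data these bounds are unnecessary, even against an opponent.

**Theorem 7.** Let $Q$ be a Dirac's transition law. Assume A1–A3, A9, and either A4 or A5. Then $L=X$. Hence the value equals $\rho^*$ at every state, and $\varphi^*$ is optimal at every state. Under A5, the conclusions of Theorem 4 hold as well.

*Proof.* Fix $y\in L$ and write $R_k=R_k(y)$. By induction, each $R_k$ is closed, since $s$ and the action sets are continuous and $A$ is compact. We claim that $h$ is bounded above on every compact subset of $R_k$. This is clear for $k=0$.

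Assume the claim for $k$, and let $H\subseteq R_{k+1}$ be compact. The set $K_H=\{(x,a,b)\in K:x\in H\}$ is compact, and so is
$$H'=(H\cup s(K_H))\cap R_k.$$
By the induction hypothesis, $h$ is bounded above on $H'$, which contains $H\cap R_k$. For $x\in H\setminus R_k$, use in (4) an action that forces the next state into $R_k$. This gives
$$h(x)\le\max\Big\{\max_H\ell,\ \max_{K_H}c+\sup_{H'}h\Big\},$$
and proves the claim. By A9, $h$ is finite everywhere, so $L=X$.

It remains to verify A6. Let $D$ be a dominion of player 2. Let $z\in X$ be arbitrary, and let $k$ be the least index for which $D$ meets $R_k(z)$. Suppose that $k>0$ and take $x\in D\cap R_k(z)$. At $x$, player 1 has an action that leads into $R_{k-1}(z)$ against every $b$. Against this action, player 2 keeps the next state in $D$ with probability one. So $D$ meets $R_{k-1}(z)$, a contradiction. Hence $k=0$ and $z\in D$. Thus $X$ is the only dominion of player 2, and A6 holds. □

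## References

Akian, M., Gaubert, S., and Hochart, A. (2015). Ergodicity conditions for zero-sum games. *Discrete and Continuous Dynamical Systems*, **35**, 3901–3931.

Akian, M., Gaubert, S., and Hochart, A. (2020). A game theory approach to the existence and uniqueness of nonlinear Perron-Frobenius eigenvectors. *Discrete and Continuous Dynamical Systems*, **40**, 207–231.

Blackwell, D. and Ryll-Nardzewski, C. (1963). Non-existence of everywhere proper conditional distributions. *Annals of Mathematical Statistics*, **34**, 223–225.

Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., and Raskin, J.-F. (2011). Faster algorithms for mean-payoff games. *Formal Methods in System Design*, **38**, 97–118.

Brown, L. and Purves, R. (1973). Measurable selections of extrema. *Annals of Statistics*, **1**, 902–912.

Federgruen, A. (1978). On N-person stochastic games with denumerable state space. *Advances in Applied Probability*, **10**, 452–471.

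Furstenberg, H. (1961). Strict ergodicity and transformation of the torus. *American Journal of Mathematics*, **83**, 573–601.

Gaubert, S. and Vigeral, G. (2012). A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces. *Mathematical Proceedings of the Cambridge Philosophical Society*, **152**, 341–363.

Gottschalk, W. and Hedlund, G. (1955). *Topological Dynamics*. American Mathematical Society.

Hernández-Lerma, O. (1993). Existence of average optimal policies in Markov control processes with strictly unbounded costs. *Kybernetika*, **29**, 1–17.

Hochart, A. (2021). Unique ergodicity of deterministic zero-sum differential games. *Dynamic Games and Applications*, **11**, 109–136.

Jaśkiewicz, A. (2002). Zero-sum semi-Markov games. *SIAM Journal on Control and Optimization*, **41**, 723–739.

Jaśkiewicz, A. (2009). Zero-sum ergodic semi-Markov games with weakly continuous transition probabilities. *Journal of Optimization Theory and Applications*, **141**, 321–347.

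Jaśkiewicz, A. and Nowak, A. (2006). Zero-sum ergodic stochastic games with Feller transition probabilities. *SIAM Journal on Control and Optimization*, **45**, 773–789.

Klabjan, D. and Adelman, D. (2006). Existence of optimal policies for semi-Markov decision processes using duality for infinite linear programming. *SIAM Journal on Control and Optimization*, **44**, 2104–2122.

Küenle, H.-U. (2007). On Markov games with average reward criterion and weakly continuous transition probabilities. *SIAM Journal on Control and Optimization*, **45**, 2156–2168.

Mertens, J.-F. and Neyman, A. (1981). Stochastic games. *International Journal of Game Theory*, **10**, 53–66.

Meyn, S. and Tweedie, R. (1993). *Markov Chains and Stochastic Stability*. Springer-Verlag.

Peres, Y. (1988). A combinatorial application of the maximal ergodic theorem. *Bulletin of the London Mathematical Society*, **20**, 248–252.

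Thuijsman, F. and Vrieze, O. (1991). Easy initial states in stochastic games. In *Stochastic Games and Related Topics*, 85–100. Kluwer.

Tijs, S. and Vrieze, O. (1986). On the existence of easy initial states for undiscounted stochastic games. *Mathematics of Operations Research*, **11**, 506–513.

Tong, H. (1952). Some characterizations of normal and perfectly normal spaces. *Duke Mathematical Journal*, **19**, 289–292.

Vega-Amaya, O. (2003). Zero-sum average semi-Markov games: Fixed-point solutions of the Shapley equation. *SIAM Journal on Control and Optimization*, **42**, 1876–1894.

Vigeral, G. (2013). A zero-sum stochastic game with compact action sets and no asymptotic value. *Dynamic Games and Applications*, **3**, 172–186.

Yu, H. (2020). On the minimum pair approach for average cost Markov decision processes with countable discrete action spaces and strictly unbounded costs. *SIAM Journal on Control and Optimization*, **58**, 660–685.

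Ziliotto, B. (2016). Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin $=\lim v_n$. *Annals of Probability*, **44**, 1107–1133.
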